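\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\FS}{\mathrm{F2S}}
\newcommand{\CP}{\mathrm{copy}}

\title{Free2Shard: A short proof of the Dynamic Self Allocation theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the self-allocation game of Rana, Kannan, Tse and Viswanath, honest nodes spread a share $\gamma$ of the total power over $K$ shards in each round, and an adversary who sees their choice spreads the rest. The main theorem about this game says that, after $T$ rounds of the Free2Shard policy, every shard has average honest fraction at least $\gamma(1-\sqrt{K/T})$. We prove it, for the same policy and every $0<\gamma<1$, by summing one scalar inequality over the shards. The proof needs no best response of the adversary, no projection and no separating hyperplane. It also avoids an incorrect estimate in the original arXiv proof.

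If the policy may be changed, a telescoping product is enough: honest nodes that copy the previous round's total allocation obtain at least $\gamma(1-(\ln K)/T)$. For fixed $\gamma$ and $T\ge\log_2K$, this loss has optimal order. All results concern the game with divisible power and exact observations, not its randomized implementation by finitely many nodes.
\end{abstract}

\section{Introduction}

A basic way to scale a blockchain is to split its ledger into shards and let each node maintain only one of them. When nodes choose their own shards, an adversary can gather in one shard and crowd out its honest blocks. Rana, Kannan, Tse and Viswanath \cite{f2s,f2sj} modeled this attack as a repeated game with divisible power. Their Free2Shard policy sends honest power to the shards that have fallen behind. Their main theorem \cite[Theorem 3.2]{f2s} states that if the honest share of the power is $\gamma$, then each of the $K$ shards has average honest fraction at least $\gamma(1-\sqrt{K/T})$ over $T$ rounds.

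The main result of this paper is a short proof of that theorem, with the same policy and constant, for every $0<\gamma<1$. The original argument first solves the adversary's one-round optimization problem and then runs Blackwell's geometric approachability argument \cite{blackwell}. We keep its quadratic measure of progress and replace both stages by one inequality about a single shard.

The core idea is to charge each shard for the total power, honest and adversarial, that sits in it. The square of a shard's backlog can grow much only if the shard holds a large part of the power. The total power is fixed, so the charges cancel when added. The same accounting suggests a different policy, under which the honest fractions telescope and the relative loss drops to $(\ln K)/T$.

Section~\ref{sec:background} reviews the earlier arguments and says what we take from them. Section~\ref{sec:dsa} states the game and proves the two guarantees. Section~\ref{sec:system} discusses their scope. Appendix~\ref{app} gives two attacks that show the limits of the bounds; neither guarantee depends on it.

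\section{Background and Motivation}\label{sec:background}

\noindent\textbf{Security Model.}
There are $K\ge1$ shards. The honest nodes have power $\gamma\in(0,1)$ and the adversary has power $\beta=1-\gamma$. In round $t=1,2,\dots$ the honest nodes choose amounts $\gamma_i(t)\ge0$ with sum $\gamma$. The adversary sees them and chooses amounts $\beta_i(t)\ge0$ with sum $\beta$. The honest fraction of shard $i$ and its time average are
\[
r_i(t)=\frac{\gamma_i(t)}{\gamma_i(t)+\beta_i(t)},\qquad
\bar r_i(t)=\frac1t\sum_{s=1}^t r_i(s).
\]
An empty shard produces no honest blocks, and we give it $r_i(t)=0$. (Any other value in $[0,1]$ would do for Theorems~\ref{thm:main} and~\ref{thm:copy}.) We write $a^+=\max(a,0)$. The \emph{lag} of shard $i$ is $u_i(t)=(\gamma-\bar r_i(t))^+$, and Free2Shard allocates honest power in proportion to the lags.

\subsection{The approachability argument}

The proof in \cite{f2s} minimizes $\sum_i u_i(t)r_i(t+1)$ over the adversary's allocations by Lagrange multipliers, and finds that this sum is at least $\gamma\sum_i u_i(t)$. It then projects $\bar r(t)$ to a point $\pi(t)$ of the cube $[\gamma,1]^K$, reads the inequality as separation by a hyperplane, and derives a recursion for the distance to the cube.

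\emph{Key Gap.} The recursion uses the estimate $\|r(t+1)-\pi(t)\|_2^2\le\gamma^2K$, which can fail. Take $K=2$, $\gamma=\frac12$ and a uniform first honest allocation. Let the adversary play $(\frac12,0)$ and then $(0,\frac12)$. Then $r(1)=(\frac13,1)$, $\pi(1)=(\frac12,1)$ and $r(2)=(1,0)$, so the left side is $\frac54$ and the right side is $\frac12$. This comment concerns the arXiv version; we have not checked the proof in the journal version \cite{f2sj}.

\subsection{The regret-matching argument}

Playing in proportion to positive lags is the idea of regret matching, due to Hart and Mas-Colell \cite{hm}. Its standard analysis tracks the sum of the squared cumulative lags; see \cite{cbl}, or \cite[Section 3.1]{sp} for a recent account. This is the simplest earlier route that we know. Applied here, it removes the geometry, but it still needs the one-round inequality above as a separate step. That step can be done by Cauchy--Schwarz.

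\emph{Limitation.} The analysis pays $\sum_i(\gamma-r_i(t))^2\le K\max(\gamma,\beta)^2$ per round, and so gives
\[
\bar r_i(T)\ge\gamma-\max(\gamma,\beta)\sqrt{K/T}.
\]
This is the theorem when $\gamma\ge\frac12$. It is weaker when only a minority follows the policy, a case that \cite{f2s} explicitly includes.

\subsection{Our Contribution}

\begin{itemize}
\item Theorem~\ref{thm:main} is the theorem of \cite{f2s}, for all $\gamma\in(0,1)$. The quadratic potential comes from \cite{blackwell,hm}, and truncation is a standard device. Our contribution is the single-shard inequality \eqref{eq:key}. It controls the linear and quadratic terms together, with no separate one-round lemma.
\item Theorem~\ref{thm:copy} gives a stronger guarantee for a different policy. Its telescoping product is the one behind the classical $\ln K$ regret bound for Bayesian mixtures \cite{cbl}, and the update has the same averaging form as Soft-Bayes \cite{softbayes}. We have not seen it applied to this game. The closest policy in \cite[Section 3.1]{f2s} mixes the adversary's last allocation with the uniform one, and does not approach $\gamma$ when $K$ is large.
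\end{itemize}

\section{Dynamic Self Allocation}\label{sec:dsa}

\noindent\textbf{Problem Statement.}
A policy $f$ determines the honest allocation in each round from both sides' earlier allocations. Its guarantee, and the best possible guarantee, are
\[
\psi_f(T)=\inf_{\{\beta_i(t)\}}\ \min_i\bar r_i(T),\qquad
\psi(T)=\sup_f\psi_f(T).
\]

\noindent\textbf{Information Theoretic Limits.}
As noted in \cite{f2s}, the reply $\beta_i(t)=\beta\gamma_i(t)/\gamma$ holds every shard to $r_i(t)\le\gamma$. Hence $\psi(T)\le\gamma$, and the question is how quickly a policy can approach this value.

\subsection{Approach}

Let $m_i(t)=\gamma_i(t)+\beta_i(t)$ be the total power in shard $i$. Both guarantees rest on the identities
\begin{equation}\label{eq:mass}
\gamma_i(t)=m_i(t)\,r_i(t),\qquad \sum_{i=1}^K m_i(t)=1 .
\end{equation}
When $\gamma$ is small, a shard can overshoot its target by a large factor. This can only help the shard, yet the standard analysis pays for the square of the overshoot. We therefore credit a shard with at most twice its target in any round. The cap is used only in the proof; the policy is unchanged.

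\subsection{The Free2Shard policy}

The policy of \cite{f2s} is
\[
f^{\FS}:\qquad \gamma_i(t)=\gamma\,\frac{u_i(t-1)}{\sum_j u_j(t-1)} .
\]
In round $1$, and whenever all lags vanish, we allow any allocation.

\begin{theorem}[{\cite[Theorem 3.2]{f2s}}]\label{thm:main}
For all $\gamma\in(0,1)$ and $K,T\ge1$,
\[
\psi_{f^{\FS}}(T)\ge\gamma\left(1-\sqrt{K/T}\right).
\]
\end{theorem}

\begin{proof}
Define the \emph{backlog} $w_i(t)=\bigl(\sum_{s\le t}(1-r_i(s)/\gamma)\bigr)^+$, so that $w_i(0)=0$ and $w_i(t)=t\,u_i(t)/\gamma$. Fix a round $t$. Write $w_i$ and $w_i'$ for the backlogs before and after it, and put $W=\sum_i w_i$, $m_i=m_i(t)$ and $x_i=r_i(t)/\gamma$. The policy says that $\gamma w_i=W\gamma_i(t)$, even when $W=0$. By \eqref{eq:mass}, this means
\[
w_i=Wm_ix_i .
\]
Let $z_i=\min(x_i,2)$. Then $w_i'\le(w_i+1-x_i)^+\le|w_i+1-z_i|$. Also $x_i(2-z_i)\le1$, because this product is either $x_i(2-x_i)$ or $0$. Therefore
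\begin{equation}\label{eq:key}
(w_i')^2-(w_i-1)^2\ \le\ (2-z_i)(2w_i-z_i)\ \le\ 2w_i(2-z_i)\ \le\ 2Wm_i .
\end{equation}
Summing over the shards and using $\sum_i m_i=1$ gives
\[
\sum_i (w_i')^2\ \le\ \sum_i(w_i-1)^2+2W\ =\ \sum_i w_i^2+K .
\]
Hence $\sum_i w_i(T)^2\le KT$, and every shard satisfies $T(1-\bar r_i(T)/\gamma)\le w_i(T)\le\sqrt{KT}$.
\end{proof}

\subsection{The copying policy}

To show only that $\gamma$ can be approached, no potential is needed. Let the honest nodes start uniformly, and afterwards spread themselves as the whole population was spread in the previous round:
\[
f^{\CP}:\qquad \gamma_i(t)=\gamma\,m_i(t-1),\qquad m_i(0)=1/K .
\]
By \eqref{eq:mass} these amounts sum to $\gamma$.

\begin{theorem}\label{thm:copy}
For all $\gamma\in(0,1)$ and $K,T\ge1$,
\[
\psi_{f^{\CP}}(T)\ge\gamma K^{-1/T}\ge\gamma\left(1-\frac{\ln K}{T}\right).
\]
\end{theorem}

\begin{proof}
We have $m_i(t)\ge\gamma m_i(t-1)>0$ by induction, and $r_i(t)=\gamma\,m_i(t-1)/m_i(t)$. By the inequality of arithmetic and geometric means and $m_i(T)\le1$,
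\[
\bar r_i(T)\ge\Bigl(\prod_{t=1}^T r_i(t)\Bigr)^{1/T}
=\gamma\left(\frac{m_i(0)}{m_i(T)}\right)^{1/T}\ge\gamma K^{-1/T}.
\]
The second bound follows from $e^{-a}\ge1-a$.
\end{proof}

Since $\ln K\le\sqrt{KT}$, this guarantee is always at least that of Theorem~\ref{thm:main}.

\subsection{Tightness}

The difference between the two rates comes from the policies themselves. The following bounds are proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:tight}
Let $K\ge2$, with empty shards counted as having honest fraction $0$.
\begin{enumerate}
\item[(a)] For $\gamma\in(0,1)$ and $T\ge L:=\lfloor\log_2K\rfloor$,
\[
\psi(T)\le\gamma\left(1-\frac{\beta}{1+\beta}\cdot\frac LT\right).
\]
\item[(b)] For $\gamma=\frac12$, a uniform first allocation and even $T\ge2$,
\[
\psi_{f^{\FS}}(T)\le\frac12\left(1-\frac{\sqrt{2(K-1)(T-2)}-(K-1)}{2T}\right).
\]
\end{enumerate}
\end{proposition}

For fixed $\gamma$ and $T\ge\log_2K$, part (a) and Theorem~\ref{thm:copy} give $\gamma-\psi(T)=\Theta((\log K)/T)$. In the setting of part (b), with $K$ fixed and $T\to\infty$, the loss term in Theorem~\ref{thm:main} is sharp within a factor of $2$.

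\section{System view}\label{sec:system}

We close with three remarks on the use of these bounds.

\medskip\noindent\textbf{Partial participation.}
One may take $\gamma$ to be the power of the nodes that follow the policy and count all other nodes as adversarial. Every shard has average honest fraction at least $(1-\varepsilon)\gamma$ once $T\ge K/\varepsilon^2$ under Free2Shard, and once $T\ge(\ln K)/\varepsilon$ under copying. Neither threshold depends on $\gamma$.

\medskip\noindent\textbf{Required information.}
Free2Shard uses the past honest fractions. Copying uses only the total power in each shard in the last round, so it does not need to tell honest nodes from adversarial ones.

\medskip\noindent\textbf{Finitely many nodes.}
Like the theorem of \cite{f2s} that we reprove, our results treat power as divisible. Copying can prescribe exponentially small amounts to a shard that the adversary ignores, and a finite population cannot realize them exactly. We make no claim about randomized implementations, including the separate result in \cite[Section 3.3]{f2s}.

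\begin{thebibliography}{9}

\bibitem{blackwell}
D.~Blackwell.
An analog of the minimax theorem for vector payoffs.
\emph{Pacific Journal of Mathematics} 6(1):1--8, 1956.

\bibitem{cbl}
N.~Cesa-Bianchi and G.~Lugosi.
\emph{Prediction, Learning, and Games}.
Cambridge University Press, 2006.

\bibitem{hm}
S.~Hart and A.~Mas-Colell.
A simple adaptive procedure leading to correlated equilibrium.
\emph{Econometrica} 68(5):1127--1150, 2000.

\bibitem{softbayes}
L.~Orseau, T.~Lattimore and S.~Legg.
Soft-Bayes: Prod for mixtures of experts with log-loss.
In \emph{Algorithmic Learning Theory}, 2017. arXiv:1901.02230.

\bibitem{f2s}
R.~Rana, S.~Kannan, D.~Tse and P.~Viswanath.
Free2Shard: Adaptive-adversary-resistant sharding via Dynamic Self Allocation.
arXiv:2005.09610, 2020.

\bibitem{f2sj}
R.~Rana, S.~Kannan, D.~Tse and P.~Viswanath.
Free2Shard: Adversary-resistant distributed resource allocation for blockchains.
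\emph{Proceedings of the ACM on Measurement and Analysis of Computing Systems} 6(1), 2022. doi:10.1145/3508031.

\bibitem{sp}
A.~Soleymani and G.~Piliouras.
Multiplicative optimism for constant regret in games.
arXiv:2609.21976, 2026.

\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:tight}(a)}

The adversary attacks a shrinking set of shards, an idea taken from \cite[Section 3.5]{f2s}. Let $A_0$ be any set of $2^L$ shards. In round $t\le L$, let $A_t$ consist of the $2^{L-t}$ shards of $A_{t-1}$ with the least honest power. Together they hold at most $\gamma/2$. The adversary can therefore afford to put $2\beta\gamma_i(t)/\gamma$ on each $i\in A_t$, and it places any remainder arbitrarily. Each such shard has
\[
r_i(t)\le\frac{\gamma}{\gamma+2\beta}=\gamma\left(1-\frac{\beta}{1+\beta}\right).
\]
After round $L$ the adversary plays $\beta_i(t)=\beta\gamma_i(t)/\gamma$, so $r_i(t)\le\gamma$. Averaging over time for the one shard in $A_L$ gives the bound. \qed

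\subsection{Proof of Proposition~\ref{prop:tight}(b)}

The adversary keeps all its power in shard $1$. Put $k=K-1$ and $d_i(t)=\sum_{s\le t}(1-2r_i(s))$, so that the policy allocates in proportion to $d_i^+$. Direct substitution gives
\[
d(1)=\Bigl(\tfrac{K-1}{K+1},-1,\dots,-1\Bigr),\qquad
d(2)=\Bigl(\tfrac{K-1}{K+1},0,\dots,0\Bigr).
\]
Suppose that $d=(D,0,\dots,0)$ with $D>0$. In the next round all honest power goes to shard $1$ and the other shards are empty, so $d$ becomes $(D,1,\dots,1)$. In the round after that, $r_1=D/(2D+k)$ and $r_i=1$ for $i>1$. Thus $d$ becomes $(D',0,\dots,0)$, where
\[
D'=D+\frac{k}{2D+k},\qquad\text{and hence}\qquad (2D'+k)^2\ge(2D+k)^2+4k .
\]
Applying this $(T-2)/2$ times gives $2d_1(T)+k\ge\sqrt{2k(T-2)}$. The bound follows from $\bar r_1(T)=\frac12(1-d_1(T)/T)$. \qed

\end{document}
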